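# LARGE DIMENSIONAL ANALYSIS OF REDESCENDING M-ESTIMATORS OF SCATTER WITH ARBITRARY OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix equivalents of Maronna's M-estimator with outliers are known for weight functions $u$ such that $xu(x)$ increases. This excludes every estimator able to discard an outlier. We remove that hypothesis, the continuity of $u$, and all bounds on the outliers. The dimension and sample size grow proportionally, and a fraction $\varepsilon$ of the samples are deterministic outliers. The other samples outnumber the dimension and are linear images of vectors with i.i.d. entries having $4+\nu$ moments. For any non-increasing $u$ with $\sup xu(x)>1/(1-\varepsilon)$, the solutions that keep the model-fitting weights above a suitable level have a smallest and a largest element. Each of the two lies, in the positive semidefinite order, between two sample covariance matrices with deterministic weights, computed from arbitrarily small changes of the tuning of $u$. Such brackets cannot in general be replaced by a single equivalent. For Maronna's class, we obtain a single equivalent in relative spectral norm, whatever the deterministic outliers.

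*Index Terms*— Robust estimation, outliers, redescending weights, random matrix theory.

## 1. INTRODUCTION

Covariance matrices must often be estimated from a number $n$ of observations comparable to their dimension $N$, some of which may be corrupted. M-estimators of scatter [1] handle corruption by giving each sample a weight $u(d)$ that decreases with its squared Mahalanobis distance $d$. They are defined implicitly, but for large $N,n$ they are close to weighted sample covariance matrices (SCM). This was shown in [2] for independent entries and in [3] for elliptical data. Non-asymptotic bounds for outlier-free data appear in [4], and regularized estimators for concentrated vectors are studied in [5].

The closest work is that of Morales-Jimenez, Couillet and McKay [6], who let a fraction $\varepsilon$ of the samples be deterministic outliers. They found an equivalent in spectral norm, with one weight for all model-fitting samples and one weight per outlier. The complete proof [7] assumes $8+\nu$ moments, a bound on the whitened SCM of the outliers, and $(1-\varepsilon)^{-1}<\phi(\infty)<\lim n/N$, where $\phi(x)=xu(x)$. Random outliers and regularization are treated further in [8].

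The analyses in [2–8] all require $\phi$ to be non-decreasing, so that an outlier gains influence as it moves away. Tukey's biweight, hard rejection and the other redescending weights used against distant outliers [9] violate this requirement. For them the estimating equation may have many solutions, which discard different outliers, and the scaling and contraction arguments of earlier work fail.

In this work we treat non-increasing weight functions with no monotonicity of $\phi$, and deterministic outliers of any norm and alignment. Under the assumptions of Section 2, we find that:

- (i) the two extreme solutions are bracketed, weight by weight, by the extreme solutions of a deterministic system;
- (ii) if $1/x-cu(x)$ strictly decreases, where $c=\lim N/n$, these brackets enclose every non-degenerate solution that retains a positive fraction of the model-fitting data;
- (iii) for Maronna's class, the equivalence of [6, 7] holds in relative norm, with no bound on the outliers or on $\phi$, and with $4+\nu$ moments.

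Monotone iteration of the estimating equation is classical [1, 10], and we combine it with Tarski's theorem [11]. The new ingredients are a concentration estimate that is uniform along monotone families of weights of any length, and a determinant argument that is uniform over all outlier weights.

## 2. PROBLEM STATEMENT

We use the model of [6]. The data matrix is $Y=[y_1,\dots,y_n]\in\mathbb C^{N\times n}$. Its first $n_0=(1-\varepsilon_n)n$ columns are model-fitting samples $y_i=C_N^{1/2}x_i$. Its last $m=\varepsilon_nn$ columns are outliers $y_j=a_j$. Throughout, $i$ ranges over model-fitting samples, $j$ over outliers, and $k$ over both. Set $c_n=N/n$.

**Assumption 1** *As $n\to\infty$, $c_n\to c$ and $\varepsilon_n\to\varepsilon$, with $0<c<1-\varepsilon$.*

**Assumption 2** *The matrix $[x_1,\dots,x_{n_0}]$ is the upper left corner of an infinite array of i.i.d. real or complex variables with zero mean, unit variance and finite moment of order $4+\nu$, for some $\nu>0$. The matrix $C_N\succ0$ and the outliers are deterministic and may depend on $n$ in any way.*

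**Assumption 3** *The function $u:[0,\infty)\to[0,\infty)$ is non-increasing, and $(1-\varepsilon)\phi(d_*)>1$ for some $d_*>0$.*

For a weight vector $\mathbf w\in[0,\infty)^n$, let
$$Z(\mathbf w)=\frac1n\sum_kw_ky_ky_k^\dagger,\qquad d_k(\mathbf w)=\frac1Ny_k^\dagger Z(\mathbf w)^{-1}y_k .$$
An M-estimator of scatter is a solution $Z\succ0$ of
$$Z=\frac1n\sum_ku\Big(\frac1Ny_k^\dagger Z^{-1}y_k\Big)y_ky_k^\dagger. \tag{1}$$
Equivalently, $Z=Z(\mathbf w)$ with $w_k=u(d_k(\mathbf w))$ for all $k$.

The inequality in Assumption 3 is the one used in [7]. It is essentially necessary for arbitrary outliers: if they all vanish, multiplying (1) by $Z^{-1}$ and taking traces gives $(1-\varepsilon_n)\sup\phi\ge1$.

Let $w_*=u(d_*)$ and $W=u(0)$. We call a solution *regular* if every model-fitting sample has weight at least $w_*$, that is, if its weights lie in
$$\mathcal L=[w_*,W]^{n_0}\times[0,W]^m .$$
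Inequalities between vectors are understood entrywise.

## 3. MAIN RESULTS

Call $\mathbf w$ *flat* if its first $n_0$ entries share a value $w>0$. For such a vector, put $A=\frac1n\sum_jw_ja_ja_j^\dagger$ and define $\theta>0$ by
$$\frac\theta w+c_n\theta\gamma=1-\varepsilon_n,\qquad\gamma=\frac1N\operatorname{tr}C_N(\theta C_N+A)^{-1}. \tag{2}$$
The deterministic counterparts of the distances are
$$\bar d_i(\mathbf w)=\frac{\gamma}{1+c_nw\gamma},\qquad\bar d_j(\mathbf w)=\frac1Na_j^\dagger(\theta C_N+A)^{-1}a_j. \tag{3}$$

To vary the tuning, set $u(x)=W$ for $x<0$ and $u_t(x)=u(e^t(1+x)-1)$, so that $u_0=u$. Fix $t_0>0$ such that $e^{t_0}\big(1+\frac1{(1-\varepsilon_n)w_*}\big)\le1+d_*$ for all large $n$. For $|t|\le t_0$, the deterministic system
$$w_k=u_t\big(\bar d_k(\mathbf w)\big),\qquad k=1,\dots,n, \tag{4}$$
has a smallest and a largest flat solution in $\mathcal L$ (Appendix A.1). We denote them by $\mathbf w_t^-$ and $\mathbf w_t^+$, and put $\hat S_t^\pm=Z(\mathbf w_t^\pm)$.

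**Theorem 1 (Extreme Solutions)** *Let Assumptions 1–3 hold and let $0<\delta\le t_0$. Almost surely, for all large $n$:*

*(i) Equation (1) has a smallest regular solution $\hat C^-$ and a largest one $\hat C^+$. Every solution, regular or not, satisfies $Z\preceq\hat C^+$.*

*(ii) Their weights satisfy $\mathbf w_\delta^\pm\le\hat{\mathbf w}^\pm\le\mathbf w_{-\delta}^\pm$. Hence*
$$\hat S_\delta^-\preceq\hat C^-\preceq\hat S_{-\delta}^-,\qquad\hat S_\delta^+\preceq\hat C^+\preceq\hat S_{-\delta}^+. \tag{5}$$

*(iii) If $\mathbf w'\le\mathbf w''$ are prescribed deterministic flat solutions in $\mathcal L$ of (4), for $t=\delta$ and $t=-\delta$ respectively, then (1) has a solution with weights between $\mathbf w'$ and $\mathbf w''$.*

*The same holds with $u_t$ in place of $u$ in (1) and $t\pm\delta$ in place of $\pm\delta$, for any deterministic sequence $t=t_n$ with $|t|+\delta\le t_0$.*

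For continuous $u$, $\hat C^+$ is the limit of the usual fixed-point iteration started from $\frac WnYY^\dagger$. Likewise, $\hat C^-$ is the limit when the iteration starts from the outlier-free matrix $\frac{w_*}n\sum_iy_iy_i^\dagger$. The two differ when outliers mask themselves or one another.

Regularity constrains every model-fitting sample. For weight functions that do not fall too steeply, a much weaker requirement implies it.

**Theorem 2 (All or Almost None)** *Let Assumptions 1–3 hold, and suppose that $G(x)=1/x-cu(x)$ is strictly decreasing on $(0,\infty)$. Fix $\kappa>0$ and $0<\delta\le t_0$. Almost surely, for all large $n$, every solution $Z\succeq\kappa C_N$ of (1) that gives weight at least $w_*$ to at least $\kappa n$ model-fitting samples is regular. In particular, $\hat S_\delta^-\preceq Z\preceq\hat S_{-\delta}^+$.*

For Tukey's biweight $u(x)=\sigma(1-x/\ell)_+^2$, one has $\sup x^2|u'(x)|=2\sup\phi$. Both theorems therefore apply when $(1-\varepsilon)^{-1}<\sup\phi<(2c)^{-1}$.

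When $\phi$ increases, there is a single equivalent.

**Corollary 1 (Maronna's Class)** *Let Assumptions 1–3 hold, with $u$ continuous and $\phi$ strictly increasing. For large $n$, system (4) with $t=0$ has a unique flat solution $\mathbf w$, and almost surely (1) has a unique solution $\hat C$, with weights $\hat{\mathbf w}$. With $\hat S=Z(\mathbf w)$,*
$$\max_k\Big|\frac{\hat w_k}{w_k}-1\Big|\xrightarrow{a.s.}0,\qquad\big\|\hat S^{-1/2}\hat C\hat S^{-1/2}-I\big\|\xrightarrow{a.s.}0. \tag{6}$$

Suppose in addition that $c_n\phi(\infty)<1$, and let $g(x)=x/(1-c_n\phi(x))$ and $v=u\circ g^{-1}$. By the Sherman–Morrison formula, the substitution $\gamma=g(\bar d_i)$, $\alpha_j=g(\bar d_j)$ turns (4) into the system of [6, Thm. 1], written with $c_n,\varepsilon_n$ in place of their limits. The weights are $v(\gamma)$ and $v(\alpha_j)$. The boundedness assumptions of [6, 7] keep $\|\hat S\|$ bounded, so (6) gives their conclusion $\|\hat C-\hat S\|\to0$.

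For redescending weights, the brackets close for most tunings. We say that the outliers follow the *random model* if $a_j=D_N^{1/2}\hat x_j$, where the $\hat x_j$ come from a second, independent array as in Assumption 2, $D_N\succ0$, and $\|C_N^{-1/2}D_NC_N^{-1/2}\|$ is bounded. Our results then apply conditionally on the outliers.

**Corollary 2 (Generic Tuning)** *Let Assumptions 1–3 hold, choose a sign $\pm$, and fix $\beta>0$. There are sets $\mathcal E_n$ of Lebesgue measure at most $\beta$, not depending on the $x_i$, with the following property. For any sequence $t=t_n\in[-t_0/2,t_0/2]\setminus\mathcal E_n$, the weights $\hat{\mathbf w}_t^\pm$ of the extreme solution $\hat C_t^\pm$ for $u_t$ satisfy*
$$\max_i|\hat w_{t,i}^\pm-w_{t,i}^\pm|+\frac1n\sum_j|\hat w_{t,j}^\pm-w_{t,j}^\pm|\xrightarrow{a.s.}0. \tag{7}$$
*If the outliers take a bounded number of distinct values, or follow the random model, the sets can be chosen so that $\max_k|\hat w_{t,k}^\pm-w_{t,k}^\pm|\to0$ almost surely. In that case $\|\hat C_t^\pm-\hat S_t^\pm\|=o(\|\frac1nYY^\dagger\|)$.*

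## 4. NUMERICAL DISCUSSION

The values below are computed from (4), not simulated. We take hard rejection, $u=\mathbf 1_{[0,\ell]}$ with $\ell>1$, so that $w_*=W=1$.

Let the outliers be a fixed number $m$ of copies of a vector $a$, with $r=\frac1Na^\dagger C_N^{-1}a$ fixed. Then $\theta\to1-c$ and $\bar d_j=r/(\theta+c_nr\sum_{j'}w_{j'})$. Away from the cases of equality, the brackets (5) are exact for small $\delta$:

- $\hat C^-$ discards the outliers if and only if $r>\ell(1-c)$;
- $\hat C^+$ discards them if and only if $r(1-cm\ell)>\ell(1-c)$.

With $c=0.2$ and $\ell=2$, the threshold for $\hat C^-$ is $1.6$. For $\hat C^+$ it is $8/3$ when $m=1$ and $8$ when $m=2$. Three copies are never discarded by $\hat C^+$, however distant they are.

*The brackets are needed.* Take Gaussian data, $C_N=I$ and $m=1$, and write $S=\frac1n\sum_ix_ix_i^\dagger$. Scale $a$ so that $\ell$ is the median of $\frac1Na^\dagger S^{-1}a$. Then $\hat C^-$ equals $S$ or $S+\frac1naa^\dagger$, each with probability tending to $1/2$. Since $\frac1n\|a\|^2\to c\ell(1-c)>0$, no deterministic flat weights give an equivalent in spectral norm.

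*The condition on $G$ cannot be dropped.* Take $m=0$ and $1<\ell<1/(1-c)$, and remove one sample. The retained samples have distances tending uniformly to $1$, while the removed one has distance tending to $1/(1-c)>\ell$. This is a non-regular solution that satisfies the other hypotheses of Theorem 2.

## 5. CONCLUSION

The random matrix description of M-estimators with outliers extends to weight functions that discard samples. Uniqueness is lost, but the extreme regular solutions remain governed by a deterministic system, up to an arbitrarily small change of tuning. Our results give no convergence rate, and they do not cover outliers chosen after seeing the model-fitting data. An arbitrary intermediate solution is only located between the two extremes.

## A. DERIVATION OF THE RESULTS

### A.1. Preliminaries

The weights are invariant under $y\mapsto C_N^{-1/2}y$, so we take $C_N=I$. We write $c$ for $c_n$, $p=1-\varepsilon_n$ and $S=\frac1n\sum_ix_ix_i^\dagger$. Constants $K$ depend neither on $n$, nor on the weights, nor on the outliers.

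Tarski's theorem [11] states that an order-preserving self-map $T$ of a compact box has a smallest and a largest fixed point. Moreover, $\mathbf w\le T\mathbf w$ places $\mathbf w$ below the largest, and $\mathbf w\ge T\mathbf w$ places it above the smallest. No continuity is required.

In (2), the product $\theta\gamma=\frac1N\operatorname{tr}\theta(\theta I+A)^{-1}$ lies in $(0,1]$ and is non-increasing in $A$. The $\theta$-derivative of the left side of (2) lies in $[1/w,\,1/w+1/\theta]$. Thus $\theta$ is uniquely defined, with $(p-c)w\le\theta\le pw$. It is continuous, non-decreasing and homogeneous of degree one in $\mathbf w$.

It follows that each $\bar d_k$ is continuous, non-increasing and homogeneous of degree $-1$, and that $\bar d_i=\theta\gamma/(pw)\le1/(pw)$. By the choice of $t_0$, the map $\bar T_t\mathbf w=(u_t(\bar d_k(\mathbf w)))_k$ is an order-preserving self-map of the flat vectors of $\mathcal L$. Hence $\mathbf w_t^\pm$ exist and are non-increasing in $t$.

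By the Bai–Yin theorem [13, Thm. 5.11], the extreme eigenvalues of $S$ converge almost surely to $(\sqrt{1-\varepsilon}\pm\sqrt c)^2$. So, for some constant $\Lambda$, the event
$$\Omega_n=\{\Lambda^{-1}I\preceq S\preceq\Lambda I\}$$
holds for all large $n$ almost surely. On it, $\|x_i\|^2\le\Lambda n$.

Choose $\tau\in(0,1/4]$ with $(4+\nu)(1/2-\tau)>2$, and set $L_n=n^{1/2-\tau}$. By Borel–Cantelli along dyadic values of $n$, almost surely no entry exceeds $L_n$ in modulus for large $n$. We may therefore replace such entries by zero. The truncated entries have mean $O(n^{-3/2})$ and variance $1-O(1/n)$, so $\|\mathbb Exx^\dagger-I\|\le K/n$.

For deterministic $H$, deterministic unit $f$ and $q\ge2$, the quadratic form bound [13, Lemma B.26] and Rosenthal's inequality, applied after centering, give
$$\Big\|\tfrac1N(x^\dagger Hx-\operatorname{tr}H)\Big\|_{L^q}\le K_q\|H\|n^{-2\tau},\qquad\mathbb E|f^\dagger x|^{2q}\le K_qL_n^{2q-4}. \tag{8}$$
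Here and below we use $n^{1-q}L_n^{2q-4}\le n^{-2\tau q}$.

### A.2. Deterministic weights

The first lemma is a deterministic equivalent of a standard type [12, 13]. We prove it because we need its uniformity and its normalization.

**Lemma 1** *Fix $\eta,W'>0$. Let $M\succeq\eta I$, $w_1,\dots,w_l\in[0,W']$ with $l\le n$, and $a\neq0$ be deterministic. Put $Q=(M+\frac1n\sum_{i\le l}w_ix_ix_i^\dagger)^{-1}$, and let $Q_i$ omit the $i$th term. The equations*
$$\gamma=\frac1N\operatorname{tr}B,\qquad B=(M+\theta I)^{-1},\qquad\theta=\frac1n\sum_{i\le l}\frac{w_i}{1+cw_i\gamma}$$
*have a unique solution $\gamma>0$. For every $q$, the variables*
$$\frac1N\operatorname{tr}Q-\gamma,\qquad\frac1Nx_i^\dagger Q_ix_i-\gamma,\qquad\frac{a^\dagger(Q-B)a}{\|M^{-1}a\|^2}$$
*are $O(n^{-2\tau})$ in $L^q$, uniformly in $M$, the $w_i$ and $a$.*

*Proof.* Let $\beta_i=(1+\frac{w_i}nx_i^\dagger Q_ix_i)^{-1}$. Then
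$$Qx_i=\beta_iQ_ix_i,\qquad Q_i-Q=\frac{w_i\beta_i}nQ_ix_ix_i^\dagger Q_i .$$
Set $\gamma'=\frac1N\mathbb E\operatorname{tr}Q$ and $\beta_i'=(1+cw_i\gamma')^{-1}$. Since $|\operatorname{tr}(Q_i-Q)|\le1/\eta$, Azuma's inequality and (8) show that $\frac1N\operatorname{tr}Q-\gamma'$, $\frac1Nx_i^\dagger Q_ix_i-\gamma'$ and $\beta_i-\beta_i'$ are $O(n^{-2\tau})$ in $L^q$.

*Fluctuations.* Normalize $f=M^{-1}a$ to have unit norm, and put $S_i=Q_i^{-1}-M$. Then $Q_ia=f-Q_iS_if$ and $\|Q_iS_if\|^2\le f^\dagger S_if/\eta$. By Rosenthal's inequality and (8), $f^\dagger S_if$ is bounded in every $L^q$. So, therefore, is $\|Q_ia\|$.

Let $\mathbb E_i$ denote conditioning on $x_1,\dots,x_i$. The martingale increments of $a^\dagger Qa$ are $(\mathbb E_i-\mathbb E_{i-1})a^\dagger(Q-Q_i)a$, and $|a^\dagger(Q-Q_i)a|\le\frac{W'}n|a^\dagger Q_ix_i|^2$. The Burkholder–Rosenthal inequality and (8) give
$$\mathbb E|a^\dagger(Q-\mathbb EQ)a|^q\le K_q\big(n^{-q/2}+n^{1-q}L_n^{2q-4}\big)\le K_qn^{-2\tau q}.$$

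*Bias.* Let $\theta'=\frac1n\sum_iw_i\beta_i'$, $B'=(M+\theta'I)^{-1}$ and $f'=B'a$, so that $\|f'\|\le1$. The resolvent identity gives
$$a^\dagger(B'-Q)a=\frac1n\sum_iw_i\big[\beta_i\,a^\dagger Q_ix_i\,x_i^\dagger f'-\beta_i'\,a^\dagger Qf'\big].$$
Take expectations. Replacing $\beta_i$ by $\beta_i'$ costs $O(n^{-2\tau})$, by Hölder's inequality. Replacing $x_ix_i^\dagger$ by $I$, and then $Q_i$ by $Q$, costs $O(1/n)$. Thus $|a^\dagger(\mathbb EQ-B')a|\le Kn^{-2\tau}\|M^{-1}a\|^2$.

Put $\theta(s)=\frac1n\sum_iw_i/(1+cw_is)$ and $\Psi(s)=\frac1N\operatorname{tr}(M+\theta(s)I)^{-1}$. Summing the last bound over an orthonormal basis gives $|\gamma'-\Psi(\gamma')|\le Kn^{-2\tau}$.

*Stability.* We may assume that some $w_i$ is positive. The function $1/\theta(s)$ is proportional to a harmonic mean of positive affine functions, so it is concave. Hence $\Psi$ is concave. Being also bounded and positive, it has a unique fixed point $\gamma$. Moreover,
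$$\Psi(0)\ge\frac\eta{\eta+W'}\,\frac1N\operatorname{tr}M^{-1}\ge\frac\eta{\eta+W'}\,\gamma .$$
Concavity then gives $|\Psi(s)-s|\ge\frac\eta{\eta+W'}|s-\gamma|$ for all $s\ge0$. So $\gamma'-\gamma$ and $\theta'-\theta$ are $O(n^{-2\tau})$. Finally, $|a^\dagger(B'-B)a|\le|\theta'-\theta|\,\|M^{-1}a\|^2$. ∎

For a flat vector $\mathbf w$, put $R=Z(\mathbf w)^{-1}$, $B=(\theta I+A)^{-1}$ and $E=wS-\theta I$. Since $Z(\mathbf w)=B^{-1}+E$,
$$F:=(I+BE)^{-1}=I-RE,\qquad R=FB=B-BEFB. \tag{9}$$
On $\Omega_n$, the matrices $R,B,E,F$ have bounded norms when $w$ stays in a compact subset of $(0,\infty)$.

**Lemma 2** *Fix $\delta>0$. For each $n$, take polynomially many deterministic flat vectors, with $w$ in a fixed compact subset of $(0,\infty)$. Almost surely, for all large $n$, each of them satisfies*
$$|d_i-\bar d_i|\le\delta\ \text{ for all }i,\qquad|a_j^\dagger(R-B)a_j|\le\delta\|Ba_j\|^2\ \text{ for all }j. \tag{10}$$

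*Proof.* Use Lemma 1 with $M=A+\eta I$, and mark its deterministic quantities by $\eta$. Then $\theta_\eta$ solves (2) with $A+\eta I$ in place of $A$. This changes the left side of (2) by at most $K\eta$, so $0\le\theta_\eta-\theta\le K\eta$. Consequently,
$$|\gamma_\eta-\gamma|\le K\eta,\qquad|a^\dagger(B_\eta-B)a|\le K\eta\|Ba\|^2 .$$
Also $0\preceq R-Q\preceq\eta R^2$. On $\Omega_n$, (9) therefore gives
$$\tfrac1Nx_i^\dagger(R-Q)x_i\le K\eta,\qquad a^\dagger(R-Q)a\le K\eta\|Ba\|^2 .$$

These constants do not depend on $\eta$. Fix $\eta$ so that the errors above contribute at most $\delta/2$ to (10). We have $\|M^{-1}a\|\le K_\eta\|Ba\|$, and $\frac1Nx_i^\dagger Qx_i=q_i/(1+cwq_i)$ with $q_i=\frac1Nx_i^\dagger Q_ix_i$. The claim follows from Lemma 1, Markov's inequality with a large exponent, and Borel–Cantelli. ∎

### A.3. Proof of Theorem 1

We shall follow the deterministic iteration to its limit. With unbounded outliers, its number of steps has no bound in terms of $n$, so a union bound over the steps is not available. The next lemma replaces it.

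Call a flat vector *$\delta$-accurate* if $\big|\log\frac{1+d_k}{1+\bar d_k}\big|\le\delta$ for all $k$.

**Lemma 3** *For each $n$, let $\mathcal K_n$ be a deterministic, totally ordered set of flat vectors in $\mathcal L$. For each $\delta>0$, almost surely for all large $n$, all elements of $\mathcal K_n$ are $\delta$-accurate.*

*Proof.* Let $\delta<1$. Partition $\mathcal K_n$ according to the integer parts of $\delta^{-2}\operatorname{tr}B$, $\delta^{-2}w$ and $\delta^{-2}\theta$. There are $O(n)$ classes. Let $\mathbf w^\circ$ be the supremum of a class, which is a limit of its elements. By Lemma 2, we may assume that (10) holds at every $\mathbf w^\circ$. We work on $\Omega_n$.

For $\mathbf w$ in the class, monotonicity and continuity give
$$B-B^\circ\succeq0,\qquad\|B-B^\circ\|\le\operatorname{tr}(B-B^\circ)\le\delta^2,\qquad\|E-E^\circ\|\le K\delta^2 .$$
Since $F-F^\circ=F(B^\circ E^\circ-BE)F^\circ$, both $\|F-F^\circ\|$ and $\|R-R^\circ\|$ are at most $K\delta^2$. It follows that $|d_i-\bar d_i|\le K\delta$.

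For an outlier $a$, the positivity of $B-B^\circ$ yields
$$\|(B-B^\circ)a\|^2\le\delta^2a^\dagger Ba,\qquad\|Ba\|^2+\|B^\circ a\|^2\le Ka^\dagger Ba .$$
By (9), $a^\dagger(R-B)a=-(Ba)^\dagger EF(Ba)$. This differs from its value at $\mathbf w^\circ$ by at most $K\delta\,a^\dagger Ba$. Using (10) at $\mathbf w^\circ$, we obtain $|d_j-\bar d_j|\le K\delta\,\bar d_j$. Since $\delta$ is arbitrary, the lemma follows. ∎

Let $T\mathbf w=(u_t(d_k(\mathbf w)))_k$. This map preserves order wherever $Z(\mathbf w)\succ0$. At a $\delta$-accurate vector,
$$\bar T_{t+\delta}\mathbf w\le T\mathbf w\le\bar T_{t-\delta}\mathbf w. \tag{11}$$
Only finitely many deterministic totally ordered sets appear below. By Lemma 3, we may assume that all their elements are $\delta/2$-accurate.

*(i)* Let $\mathbf w_\bot$ be the bottom of $\mathcal L$. By (11), $T\mathbf w_\bot\ge\mathbf w_\bot$, so $T$ maps $\mathcal L$ into itself. Tarski's theorem gives extreme fixed points $\hat{\mathbf w}^\pm$.

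If $\hat{\mathbf w}$ is the weight vector of any solution, the entrywise maximum $\mathbf v=\max(\hat{\mathbf w},\mathbf w_\bot)$ lies in $\mathcal L$ and satisfies $\mathbf v\le T\mathbf v$. Hence $\hat{\mathbf w}\le\hat{\mathbf w}^+$.

*(ii)* By (11), $\mathbf w_{t+\delta}^+\le T\mathbf w_{t+\delta}^+$, so $\mathbf w_{t+\delta}^+\le\hat{\mathbf w}^+$.

For the upper bound, define the deterministic non-increasing sequence
$$\mathbf v^0=(W,\dots,W),\qquad\mathbf v^{l+1}=\bar T_{t-\delta/2}\mathbf v^l,$$
with limit $\mathbf v^\infty$. If $\hat{\mathbf w}^+\le\mathbf v^l$, then $\hat{\mathbf w}^+\le T\mathbf v^l\le\mathbf v^{l+1}$. By induction, $\hat{\mathbf w}^+\le\mathbf v^\infty$.

By continuity of $\bar d_k$, for large $l$ and all $k$ we have $1+\bar d_k(\mathbf v^l)\ge e^{-\delta/2}(1+\bar d_k(\mathbf v^\infty))$. Therefore $\mathbf v^\infty\le\mathbf v^{l+1}\le\bar T_{t-\delta}\mathbf v^\infty$, and Tarski's theorem gives $\mathbf v^\infty\le\mathbf w_{t-\delta}^+$.

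The bounds on $\hat{\mathbf w}^-$ follow by reversing all inequalities. One uses $T\mathbf w_{t-\delta}^-\le\mathbf w_{t-\delta}^-$ and the non-decreasing iteration of $\bar T_{t+\delta/2}$ started from $\mathbf w_\bot$.

*(iii)* By (11), $T$ maps the box $[\mathbf w',\mathbf w'']$ into itself, so it has a fixed point there. ∎

### A.4. Proofs of the corollaries

*Proof of Corollary 1.* The function $u$ is positive. For $\lambda>1$ and $x\ge0$,
$$u(x/\lambda)<\lambda u(x),\qquad u(\lambda x)>u(x)/\lambda. \tag{12}$$

Uniqueness follows from the classical scaling argument [1]. If $\mathbf w,\mathbf w'$ are solutions with $\lambda=\max_kw_k'/w_k>1$, then $w_k'\le u(d_k(\mathbf w)/\lambda)<\lambda w_k$ for all $k$, a contradiction. The same argument applies to (4).

Let $\mathbf w$ solve (4), and fix $\lambda>1$. For small $s>0$, let $\mathbf v_\pm$ be obtained from $\mathbf w$ by multiplying the model-fitting weight by $1\pm s$. Denote the associated quantities by $\theta_\pm,B_\pm$. Differentiating (2) gives $s/K\le\pm(\theta_\pm-\theta)\le Ks$. Hence
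$$\pm a^\dagger(B-B_\pm)a\ge\frac sK\|B_\pm a\|^2 .$$
Apply Lemma 2 at $\mathbf v_\pm$ with $\delta=s/K$. Almost surely, for large $n$,
$$d_j(\mathbf v_+)\le\bar d_j(\mathbf w)\le d_j(\mathbf v_-),\qquad|d_i(\mathbf v_\pm)-\bar d_i(\mathbf w)|\le Ks .$$

We claim that $T(\lambda\mathbf v_-)\le\lambda\mathbf v_-$ and $T(\mathbf v_+/\lambda)\ge\mathbf v_+/\lambda$. On the outlier coordinates, this follows from homogeneity, the first display and (12), with no need for a margin. On the other coordinates, $\bar d_i$ stays in a compact interval, where (12) holds with a uniform margin. The claim holds there once $s$ is small enough.

For small $s$ we also have $\mathbf v_+/\lambda\le\lambda\mathbf v_-$. The unique solution thus lies between these vectors, so $\lambda^{-1}\le\hat w_k/w_k\le\lambda$ for all $k$. Letting $\lambda\downarrow1$ proves (6). ∎

*Proof of Corollary 2.* The function $\omega_n(t)=w_{t,1}^\pm+\frac1n\sum_jw_{t,j}^\pm$ is non-increasing and bounded by $2W$. Hence, for $\delta\le t_0/6$,
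$$\int_{-t_0/2}^{t_0/2}\big[\omega_n(t-3\delta)-\omega_n(t+3\delta)\big]\,dt\le K\delta .$$
The integrand exceeds $\sqrt\delta$ on a set of measure at most $K\sqrt\delta$. Let $\mathcal E_n$ be the union of these sets over a sequence $\delta_l\downarrow0$ with $K\sum_l\sqrt{\delta_l}\le\beta$. By Theorem 1, the left side of (7) is eventually bounded by the integrand, for each $\delta_l$. This proves (7).

Equal outliers have equal weights in (4). If there are boundedly many distinct outliers, it therefore suffices to replace $\frac1n\sum_jw_{t,j}^\pm$ by the sum over distinct outliers.

In the random model, consider flat vectors whose outlier weights share a value $b$. Then
$$\bar d_j=\frac1N\hat x_j^\dagger\Big(\theta D_N^{-1}+\frac bn\sum_{j'}\hat x_{j'}\hat x_{j'}^\dagger\Big)^{-1}\hat x_j .$$
Almost surely, this is Lipschitz in $(\theta,b)$ on the relevant compact set, uniformly in $j$ and large $n$, because $\|\frac1n\sum_ja_ja_j^\dagger\|$ stays bounded. Apply Lemma 1 to the $\hat x_j$, with $M=\theta D_N^{-1}$ and $(\theta,b)$ on a finite grid. We obtain $\max_j|\bar d_j-\bar d_n|\to0$ almost surely, uniformly in $(w,b)$.

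Define $\tilde T_t(w,b)=(u_t(\bar d_1),u_t(\bar d_n))$. For large $n$, (11) holds at all such vectors with $(\bar T_t,\tilde T)$ in place of $(T,\bar T)$. The proof of Theorem 1(ii) then places $\mathbf w_t^\pm$ between the corresponding extreme fixed points of $\tilde T_{t+2\delta}$ and $\tilde T_{t-2\delta}$. So $\hat{\mathbf w}_t^\pm$ lies between those of $\tilde T_{t+3\delta}$ and $\tilde T_{t-3\delta}$. Repeat the first argument, with $\omega_n(t)$ equal to the sum of the two coordinates of the extreme fixed point of $\tilde T_t$. ∎

### A.5. Proof of Theorem 2

A general solution need not be related to any deterministic sequence of weights. We therefore need an estimate that holds for all weights at once.

**Lemma 4** *Fix $\kappa>0$. Almost surely, uniformly over $\mathbf w\in[0,W]^{n_0}\times[0,\infty)^m$ with $Z(\mathbf w)\succeq\kappa I$,*
$$\frac1n\sum_i\Big|d_i(\mathbf w)-\frac{\hat\gamma}{1+cw_i\hat\gamma}\Big|\to0,\qquad\text{where }\hat\gamma=\frac1N\operatorname{tr}Z(\mathbf w)^{-1}.$$

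*Proof.* Fix $\eta,\delta\in(0,1)$ and let $W'=3(W+1)$. For $w_i\in[0,W']$, put
$$P=\eta I+\frac1n\sum_iw_ix_ix_i^\dagger,\qquad\Phi(\mathbf w)=\log\det(P+A),$$
where $A=\frac1n\sum_jw_ja_ja_j^\dagger$ as before.

*Step 1: elimination of the outlier weights.* For a linearly independent set $J$ of outliers, let $A_J$ have these outliers as columns. Let the columns of $V_J$ form an orthonormal basis of the orthogonal complement of their span, and put $\Phi_J=\log\det(V_J^\dagger PV_J)$. Empty determinants equal one.

Expand $\det(P+A)$ by the Cauchy–Binet formula, and use Jacobi's identity
$$\det P\,\det(A_J^\dagger P^{-1}A_J)=\det(A_J^\dagger A_J)\det(V_J^\dagger PV_J).$$
This gives
$$e^{\Phi(\mathbf w)}=\sum_J\Big(\prod_{j\in J}\frac{w_j}n\Big)\det(A_J^\dagger A_J)\,e^{\Phi_J}. \tag{13}$$
The coefficients are nonnegative and do not involve the $x_i$. The $\Phi_J$ do not involve the outlier weights.

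*Step 2: concentration faster than any exponential.* Fix $J$ and the $w_i$. The martingale increments of $\Phi_J$ are $\xi_i=(\mathbb E_i-\mathbb E_{i-1})\zeta_i$, where
$$\zeta_i=\log\Big(1+\frac{w_i}nx_i^\dagger H_ix_i\Big)-\log\Big(1+\frac{w_i}n\operatorname{tr}H_i\Big).$$
Here $H_i=V_J(V_J^\dagger P_iV_J)^{-1}V_J^\dagger$, and $P_i$ omits $x_i$ from $P$. Thus $0\preceq H_i\preceq I/\eta$, and $H_i$ is independent of $x_i$.

We have $e^{|\zeta_i|}\le1+\frac{w_i}n|x_i^\dagger H_ix_i-\operatorname{tr}H_i|$. For each fixed real $s$, Jensen's inequality and (8) give
$$\mathbb E_{i-1}e^{s\xi_i}\le\mathbb E_{i-1}e^{s\zeta_i}\cdot\mathbb E_{i-1}e^{-s\zeta_i}\le1+K_{s,\eta}n^{-2\tau}.$$
Hence $\mathbb P(|\Phi_J-\mathbb E\Phi_J|>\delta n)\le2e^{-s\delta n+o(n)}$ for every fixed $s>0$.

Let $\mathcal G_n$ be the set of data matrices $X=[x_1,\dots,x_{n_0}]$ in $\Omega_n$ for which $|\Phi_J-\mathbb E\Phi_J|\le\delta n$ for all $J$ and all $w_i\in\delta\mathbb Z\cap[0,W']$. There are at most $2^n(1+W'/\delta)^n$ such constraints. Taking $s$ large shows that $X\in\mathcal G_n$ for all large $n$ almost surely.

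On $\Omega_n$, rounding the $w_i$ to the grid changes $\Phi_J$ by at most $N\delta\Lambda/\eta$. By (13), any two matrices $X,X'\in\mathcal G_n$ therefore satisfy
$$|\Phi_X(\mathbf w)-\Phi_{X'}(\mathbf w)|\le K_\eta\delta n\qquad\text{for all }\mathbf w\in[0,W']^{n_0}\times[0,\infty)^m .$$

*Step 3: differentiation.* Suppose $w_i\le W+1$, and let $h_k=\frac{w_k}ny_k^\dagger(P+A)^{-1}y_k$. For signs $\sigma_k=\pm1$ and $r\in[0,1]$, consider $f(r)=\Phi((e^{r\sigma_k}w_k)_k)$. Then $f'(0)=\sum_k\sigma_kh_k$.

With $U=\eta I+Z((e^{r\sigma_k}w_k)_k)$ and dots denoting derivatives in $r$, we have $f''=\operatorname{tr}U^{-1}\ddot U-\operatorname{tr}(U^{-1}\dot U)^2$. Both traces lie in $[0,N]$, because $0\preceq\ddot U\preceq U$ and $-U\preceq\dot U\preceq U$. So $|f''|\le N$.

Choose $\sigma_k$ to be the sign of $h_k(X)-h_k(X')$. Taylor's formula at $r=\sqrt\delta$ and Step 2 give
$$\sum_k|h_k(X)-h_k(X')|\le K_\eta\sqrt\delta\,n. \tag{14}$$

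*Step 4: transfer.* Let $X\in\mathcal G_n$ and let $\mathbf w$ be as in the statement. Define $\mathbf w'$ by adding $\eta$ to each $w_i$. Apply Lemma 1 at this fixed vector, with $M=\eta I+A$, and call its solution $\gamma'$.

For all large $n$, independently of $\mathbf w'$, the event that the errors in $\frac1N\operatorname{tr}Q$ and in all $\frac1Nx_i^\dagger Q_ix_i$ are at most $\delta$ has probability above $1/2$. So has $\mathcal G_n$. Choose $X'$ in their intersection and use (14) at $\mathbf w'$.

Write $d_i^\eta$ and $\hat\gamma^\eta$ for the distances and normalized trace computed from $(\eta I+Z(\mathbf w'))^{-1}$, with data $X$. We have $h_i=cw_i'd_i^\eta$ with $w_i'\ge\eta$, and $\eta N\hat\gamma^\eta=N-\sum_kh_k$. Therefore
$$|\hat\gamma^\eta-\gamma'|+\frac1n\sum_i\Big|d_i^\eta-\frac{\gamma'}{1+cw_i'\gamma'}\Big|\le K_\eta\sqrt\delta .$$
Finally, $Z(\mathbf w)\preceq\eta I+Z(\mathbf w')\preceq(1+\eta(1+\Lambda)/\kappa)Z(\mathbf w)$. The quantity in the lemma is thus at most $K_\eta\sqrt\delta+K_\kappa\eta$. Let $\delta\to0$ and then $\eta\to0$. ∎

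The last lemma allows us to pass from most samples to all samples.

**Lemma 5** *Fix $w,\eta,\delta>0$. There is $\beta>0$ such that, almost surely for all large $n$, for every $i$ and every set $\mathcal B$ of at most $\beta n$ model-fitting indices,*
$$q_i(\mathcal B):=\frac1Nx_i^\dagger\Big(\eta I+\frac wn\sum_{l\le n_0,\ l\notin\mathcal B\cup\{i\}}x_lx_l^\dagger\Big)^{-1}x_i\le\frac1{(p-c)w}+\delta .$$

*Proof.* For $\mathcal B=\emptyset$, Lemma 1 gives the bound with $\delta/2$, since $\gamma\le1/\theta\le1/((p-c)w)$.

We may assume $i\notin\mathcal B$. Let $Q_{i,\mathcal B}$ be the inverse above, $Q_i=Q_{i,\emptyset}$ and $D=\frac wn\sum_{l\in\mathcal B}x_lx_l^\dagger$. On $\Omega_n$,
$$Q_{i,\mathcal B}-Q_i=Q_iDQ_i+Q_iDQ_{i,\mathcal B}DQ_i\preceq(1+w\Lambda/\eta)\,Q_iDQ_i .$$
Thus $q_i(\mathcal B)-q_i(\emptyset)\le K\psi_i(x_i)^2/n$, where
$$\psi_i(x)^2=\max_{|\mathcal B|\le\beta n,\ i\notin\mathcal B}\ \frac1n\sum_{l\in\mathcal B}|x^\dagger Q_ix_l|^2 .$$

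Condition on the samples other than $x_i$. Since $\frac wn\sum_{l\ne i}Q_ix_lx_l^\dagger Q_i\preceq I/\eta$, the seminorm $\psi_i$ is $K$-Lipschitz and $\|Q_ix_l\|^2\le Kn$. The Cauchy–Schwarz inequality and (8) give $\mathbb E\psi_i(x_i)^4\le K\beta n^2$.

Talagrand's inequality [14, Thm. 2.1.13] states that a convex 1-Lipschitz function of independent coordinates bounded by $L_n$ exceeds its mean by $s$ with probability at most $Ke^{-s^2/(KL_n^2)}$. Take $s=\beta^{1/4}\sqrt n$. Almost surely, for large $n$, we get $\max_i\psi_i(x_i)^2\le K\sqrt\beta\,n$. It remains to choose $\beta$ small. ∎

We now prove Theorem 2, with $c$ and $p$ denoting their limits. The differences are absorbed in the $o(1)$ terms.

For $0<x<y$, we have $0\le c(u(x)-u(y))<1/x-1/y$, so $u$ is continuous on $(0,\infty)$. If $u\ge w_*$ everywhere, there is nothing to prove. Otherwise, enlarge $d_*$ to the last point where $u=w_*$. Then $w_i\ge w_*$ if and only if $d_i\le d_*$. Assumption 3 gives
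$$G(d_*)<(p-c)w_*. \tag{15}$$

Work on the almost sure event where Lemmas 4 and 5 hold for all rational parameters. Suppose that, along a subsequence, some solution satisfies the hypotheses of the theorem but is not regular. We may assume that $\hat\gamma\to\gamma_\infty\in[0,1/\kappa]$.

By Lemma 4, there is a set $\mathcal B$ of $o(n)$ indices outside which $d_i=\gamma_\infty/(1+cw_i\gamma_\infty)+o(1)$, uniformly. If $\gamma_\infty=0$, these distances tend to zero. If $\gamma_\infty>0$, they satisfy $G(d_i)=1/\gamma_\infty+o(1)$. At least one of them is at most $d_*$, so $1/\gamma_\infty\ge G(d_*)$. Since $G$ is strictly decreasing, all of them are at most $d_*+o(1)$. In both cases, $w_i\ge w_*-o(1)$ for all $i\notin\mathcal B$.

Take a small rational $\eta>0$ and a rational $w\in(w_*-\eta,w_*)$. We have $Z+\eta I\preceq(1+\eta/\kappa)Z$, and the outliers contribute a positive semidefinite term to $Z$. For large $n$ and every model-fitting index $i$, including those in $\mathcal B$, the Sherman–Morrison formula therefore gives
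$$d_i\le\Big(1+\frac\eta\kappa\Big)\frac{q_i(\mathcal B)}{1+c_nw_iq_i(\mathcal B)} .$$
By Lemma 5, whenever $d_i>0$,
$$G(d_i)=\frac1{d_i}-cw_i\ge(p-c)w_*-K\eta-o(1).$$
For small $\eta$, (15) shows that $G(d_i)>G(d_*)$. Hence $d_i<d_*$ for all $i$, and the solution is regular, a contradiction. The final bracket follows from Theorem 1. ∎

## B. REFERENCES

[1] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, no. 1, pp. 51–67, 1976.

[2] R. Couillet, F. Pascal, and J. W. Silverstein, "Robust estimates of covariance matrices in the large dimensional regime," arXiv:1204.5320.

[3] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," arXiv:1311.7034.

[4] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," arXiv:2206.10167.

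[5] C. Louart and R. Couillet, "A concentration of measure and random matrix approach to large dimensional robust statistics," arXiv:2006.09728.

[6] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of Maronna's M-estimator with outliers," in *Proc. IEEE ICASSP*, 2015.

[7] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," arXiv:1503.01245.

[8] N. Auguin, D. Morales-Jimenez, M. R. McKay, and R. Couillet, "Large-dimensional behavior of regularized Maronna's M-estimators of covariance matrices," arXiv:1804.09912.

[9] D. M. Rocke, "Robustness properties of S-estimators of multivariate location and shape in high dimension," *Ann. Statist.*, vol. 24, no. 3, pp. 1327–1345, 1996.

[10] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[11] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific J. Math.*, vol. 5, pp. 285–309, 1955.

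[12] F. Rubio and X. Mestre, "Spectral convergence for a general class of random matrices," *Statist. Probab. Lett.*, vol. 81, no. 5, pp. 592–602, 2011.

[13] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[14] T. Tao, *Topics in Random Matrix Theory*, American Mathematical Society, 2012.
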